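\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\hd}{\hat{\delta}}
\newcommand{\id}{\mathrm{id}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Firing-rate and frequency dependence in square-wave driven
integrate-and-fire models: a phase variable approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a one-dimensional integrate-and-fire model with a decreasing
vector field and a subthreshold equilibrium, driven by a square wave of fixed
suprathreshold amplitude and fixed duty cycle. Granados and Krupa described
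its firing-rate as a function of the period. We give a short, self-contained
proof of their theorem, using a variable in which the stroboscopic map is a
piecewise contraction for every period. The devil's staircase then needs no
exceptional set of periods, and the firing-rate is always maximal at the onset
$T_1$ of one-to-one locking. We prove their formula for the minimum when $T_1$
exceeds a threshold depending on the unforced model, and show by an example
that it can fail without this hypothesis.
\end{abstract}

\section{Introduction}
This work concerns an integrate-and-fire cell that receives a periodic train
of pulses. If the amplitude and the duty cycle are fixed, then so is the mean
input, and one may ask which period makes the cell fire fastest. Granados and
Krupa~\cite{GK15} studied this for monotone subthreshold dynamics with an
attracting equilibrium. According to their main result, the firing-rate is a
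devil's staircase with decreasing steps, outside a possible compact set of
periods. It has explicit limits at low and high frequency. Its maximum is
located at the first period $T_1$ with one spike per pulse, provided that
$T_1$ is large. They also state a formula for its minimum.

Their proof starts from the bifurcation diagram of~\cite{GKC14}, which rests
on the theory of period adding (surveyed, with this application,
in~\cite{GAK17}). It follows the border collision curves as the period varies,
and uses the averaging theorem at high frequency. We know of no other proof.
The one given here needs no bifurcation curves, symbolic dynamics or averaging
theorem. We measure the state by the time needed to reach it from the reset
value with the input switched on. The displacement of the stroboscopic map
then becomes the integral of one decreasing function along a flow,
see~\eqref{eq:Delta}. This formula gives both contraction and monotonicity in
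the period, and the staircase follows by comparing two backward orbits. The
high frequency limit is a Riemann sum, and the maximum comes from integrating
two pointwise inequalities.

Several ingredients are classical, although we prove what we use. The phase
variable is standard for pulse-coupled oscillators~\cite{MS90}. Firing-rates
were treated as rotation numbers in~\cite{KHR81,Bre04}. For discontinuous
monotone circle maps see~\cite{Kee80,RT86,Bre03}, and~\cite{Cou26} for a
recent account that includes their continuous inverses. That rational values
occupy intervals is shown by the usual argument~\cite[\S11.1]{KH95}. The
smallness of the set of parameters with irrational rotation number, for
expanding maps with a flat piece, goes back to Boyd~\cite{Boy85} and
Veerman~\cite{Vee89}. Our covering of this set is of the kind used for affine
contractions in~\cite{LN18,JO17}. The bound for the maximum is a verification
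argument in the style of optimal control; related bang-bang stimuli appear
in~\cite{DL12}. Our contribution is the reduction that makes these tools apply
at every period, and the estimates that locate the extrema.

The theorem is stated in \S\ref{sec:model}. In \S\ref{sec:map} we compute the
stroboscopic map, in \S\ref{sec:freq} we obtain the staircase and its limits,
and in \S\ref{sec:opt} we find the extrema. Two examples are discussed in
\S\ref{sec:ex}.

\section{The model and statement of the theorem}\label{sec:model}
Consider, for $x\in[0,\theta)$, the system with reset
\begin{equation}\label{eq:system}
\dot x=f(x)+I(t),\qquad x=\theta\longrightarrow x=0.
\end{equation}
The input has period $T$, amplitude $A$ and duty cycle $d\in(0,1)$. It equals
$A$ during the \emph{pulses} $(nT,nT+dT]$ and $0$ during the \emph{pauses}
$(nT+dT,(n+1)T]$. We assume that $f\in C^1([0,\theta])$ and that
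\begin{enumerate}[H.1]
\item $f(\bar x)=0$ for some $\bar x\in(0,\theta)$;
\item $f'<0$ on $[0,\theta]$.
\end{enumerate}
The \emph{dose} is $Q=Ad$ and the \emph{critical dose} is $Q_c=-f(\theta)$.
No spike is possible if $A\le Q_c$, so we always take $A>Q_c$. The times from
reset to threshold under the constant inputs $A$ and $Q$ are
\[
\delta=\int_0^\theta\frac{\dd x}{f(x)+A},\qquad
\hd=\int_0^\theta\frac{\dd x}{f(x)+Q},
\]
where we set $\hd=\infty$ and $1/\hd=0$ if $Q\le Q_c$.

\begin{definition}
Let $N(t)$ be the number of spikes (resets) in $[0,t]$. The
\emph{firing-rate} is $r=\lim_{t\to\infty}N(t)/t$, and the
\emph{firing-number} is $\eta=Tr$.
\end{definition}

\begin{definition}
We call a continuous non-decreasing function on $(0,\infty)$ a \emph{devil's
staircase} if it takes each positive rational value on a non-degenerate
interval (a \emph{step}), and the points where it is not locally constant form
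a relatively closed set of measure zero without isolated points.
\end{definition}

\begin{theorem}\label{thm}
Assume H.1--H.2, and fix $A>Q_c$ and $d\in(0,1)$. For every $T>0$ the
firing-rate $r(T)$ exists and is independent of the initial condition.
Moreover:
\begin{enumerate}
\item The firing-number $\eta(T)$ is a devil's staircase, so that
$r=\eta/T$ is continuous and strictly decreasing on each step
(Proposition~\ref{prop:stair}).
\item $r(T)\to d/\delta$ as $T\to\infty$ (Proposition~\ref{prop:limits}).
\item If $Q<Q_c$, there is $T_0>0$ such that $r(T)=0$ exactly for $T\le T_0$
(Proposition~\ref{prop:onset}).
\item If $Q\ge Q_c$, then $r>0$ and $r(T)\to1/\hd$ as $T\to0$
(Propositions~\ref{prop:onset} and~\ref{prop:limits}).
\item Let $[T_1,T_2]$ be the step where $\eta=1$.
\begin{enumerate}
\item The global maximum of $r$ is attained at $T_1$
(Proposition~\ref{prop:max}).
\item Extended by $r(0)=1/\hd$, the firing-rate has a global minimum. There is
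$\gamma$, depending only on $f$ and $\theta$, such that
\begin{equation}\label{eq:min}
\min r=\min\{1/\hd,\;1/T_2\}
\end{equation}
if $T_1>\gamma$. No condition on $T_1$ is needed if $Q\le Q_c$ or
$Q\ge(2-d)Q_c$ (Proposition~\ref{prop:min}).
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{remark}
These are the five statements of~\cite[\S2]{GK15}, without the exceptional set
in the first one and without the hypothesis on $T_1$ for the maximum.
Formula~\eqref{eq:min} is asserted in \cite[Remark~3.11]{GK15} by analogy with
the maximum, with no separate proof. We show in \S\ref{sec:counter} that it
does not hold unconditionally, and that $\gamma$ cannot be a universal
constant.
\end{remark}

\section{Analysis of the stroboscopic map}
\subsection{The phase variable}\label{sec:map}
Define the phase $u$, and a function $w$ on $[0,\delta]$, by
\[
u(t)=h(x(t))+\delta N(t),\qquad h(x)=\int_0^x\frac{\dd y}{f(y)+A},\qquad
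w(h(x))=\frac{f(x)+Q}{f(x)+A}.
\]
The phase is continuous across spikes. With $\bar u=h(\bar x)$, direct
computation gives
\begin{equation}\label{eq:w}
w<1,\qquad w'=f'(x)(1-w)<0,\qquad w(\bar u)=d,\qquad
w(\delta)=\frac{Q-Q_c}{A-Q_c}.
\end{equation}
During a pulse $\dot u=1$. During a pause $u$ stays in its \emph{cell}
$[k\delta,(k+1)\delta)$, and in the cell $[0,\delta)$ it obeys
$\dot u=f/(f+A)=(w-d)/(1-d)$. Thus a pulse adds $dT$ to the phase, and a pause
acts on each cell as $G_T$, where $G_\tau$ is the flow of
\[
\frac{\mathrm{d}u}{\mathrm{d}\tau}=w(u)-d,\qquad u\in[0,\delta].
\]
Every orbit of this flow tends monotonically to $\bar u$. The variational
equation gives
\begin{equation}\label{eq:contr}
0<G_\tau'\le e^{-\kappa\tau},\qquad\kappa=\min|w'|>0.
\end{equation}

The phases at the ends of consecutive pulses therefore form an orbit of the
map $H_T(v)=v+\Delta_T(v\bmod\delta)$, where $v\bmod\delta\in[0,\delta)$ and
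\begin{equation}\label{eq:Delta}
\Delta_T(v)=G_T(v)-v+dT=\int_0^Tw(G_\tau(v))\dd\tau,\qquad v\in[0,\delta].
\end{equation}
This \emph{stroboscopic map} is strictly increasing and right-continuous, and
it jumps upwards on $\delta\ZZ$. By~\eqref{eq:contr} it contracts each cell,
whatever the value of $T$.

The function $\Delta_T$ decreases strictly from $M(T):=\Delta_T(0)$ to
$m(T):=\Delta_T(\delta)$. Since $w$ is decreasing,
\begin{equation}\label{eq:mono}
\partial_T\Delta_T(v)=w(G_T(v))\ge w(G_T(\delta))=m'(T).
\end{equation}
We also see that $M(0)=m(0)=0$, that $M'>d$, and that $m$ is strictly convex,
with $m'$ increasing from $w(\delta)$ to $d$.

We recall Poincar\'e's lemma, for which continuity is not needed~\cite{RT86}.

\begin{lemma}\label{lem:rot}
Let $F:\RR\to\RR$ be non-decreasing, with $F(v+\delta)=F(v)+\delta$. There is
a number $\rho=\rho(F)$ such that, for all $n\ge1$,
\[
\inf(F^n-\id)\le n\delta\rho\le\sup(F^n-\id)\le\inf(F^n-\id)+\delta.
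\]
If $F^q(v)\ge v+p\delta$ for some $v$ and integers $p$ and $q\ge1$, then
$\rho\ge p/q$. The same holds with both inequalities reversed.
\end{lemma}
\begin{proof}
The oscillation of $F^n-\id$ is at most $\delta$, because this function is
$\delta$-periodic and $F^n$ is monotone. Its supremum is subadditive in $n$
and its infimum is superadditive. Divided by $n$, they thus converge to a
common limit $\delta\rho$, which lies between them. Finally,
$F^q(v)\ge v+p\delta$ implies $F^{kq}(v)\ge v+kp\delta$ for all $k\ge1$, and
likewise for the reverse inequality.
\end{proof}

As $|u/\delta-N|<1$, the firing-rate exists for every initial condition, and
\begin{equation}\label{eq:eta}
\eta(T)=\rho(H_T),\qquad m(T)\le\delta\,\eta(T)\le M(T).
\end{equation}
Consequently, for any orbit $(v_j)$ of $H_T$ and any bounded measurable
$\delta$-periodic function $\psi$,
\begin{equation}\label{eq:mean}
\lim_{n\to\infty}\frac1n\int_{v_0}^{v_n}\psi=\eta\int_0^\delta\psi.
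\end{equation}

\subsection{The firing-rate under frequency variation}\label{sec:freq}
Let $T_0\ge0$ be the largest zero of $m$. By strict convexity, $m\le0$ on
$[0,T_0]$, and both $m$ and $m'$ are positive on $(T_0,\infty)$.

\begin{proposition}\label{prop:onset}
The firing-number is non-decreasing and vanishes exactly for $T\le T_0$. One
has $T_0>0$ if and only if $Q<Q_c$.
\end{proposition}
\begin{proof}
If $T\le T_0$, then $0<H_T(v)<\delta+m(T)\le\delta$ on $[0,\delta)$, so this
cell is invariant and $\eta=0$. For $T>T_0$ we have $\eta>0$
by~\eqref{eq:eta}. In this range $H_T$ increases with $T$ by~\eqref{eq:mono},
hence so do its iterates, and $\eta$ is non-decreasing. Finally, $T_0>0$ is
equivalent to $m'(0)=w(\delta)<0$, that is, to $Q<Q_c$.
\end{proof}

\begin{proposition}\label{prop:stair}
The firing-number is a devil's staircase. The set where it is not locally
constant has Hausdorff dimension zero.
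\end{proposition}
\begin{proof}
We use the inverse map $K_T(y)=\inf\{v:H_T(v)\ge y\}$. It satisfies the
hypotheses of Lemma~\ref{lem:rot} and is constant on each interval that $H_T$
jumps over. Also $K_T\circ H_T=\id$, whence $\rho(K_T)=-\eta(T)$, and
$H_T(K_T(y))=y$ whenever $K_T(y)\notin\delta\ZZ$. The map is continuous in
$(T,y)$, because $v<K_T(y)<v'$ implies $H_T(v)<y<H_T(v')$, and these
inequalities persist for nearby $(T,y)$.

\emph{Continuity.} Lemma~\ref{lem:rot} gives
$|\eta(T)+K_T^n(0)/(n\delta)|\le1/n$, so $\eta$ is a uniform limit of
continuous functions. By~\eqref{eq:eta} it tends to $0$ as $T\to0$ and to
$\infty$ as $T\to\infty$. Thus it takes every positive value.

\emph{Steps.} Let $\eta(T)=p/q$. As $K_T^q$ is not injective,
$K_T^q(y)\ne y-p\delta$ for some $y$. This strict inequality persists for
nearby periods, so by Lemma~\ref{lem:rot} the function $\eta-p/q$ does not
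take both signs near $T$. Being monotone, it vanishes on an interval with
endpoint $T$.

\emph{Irrational values.} Fix $[a,b]\subset(T_0,\infty)$, and put $c=m'(a)>0$
and $\mu=e^{-\kappa a}<1$. Suppose that $a\le T<T'\le b$ and that
$[\eta(T),\eta(T')]$ contains no fraction with denominator at most $n$. We
claim that
\begin{equation}\label{eq:short}
c\,(T'-T)\le\delta\mu^n.
\end{equation}
Let $v_j=K_T^j(0)$ and $v_j'=K_{T'}^j(0)$. Then $v_j'\le v_j$, since
$H_{T'}\ge H_T$. For each $1\le j\le n$ there is an integer $p$ with
$p<j\eta(T)\le j\eta(T')<p+1$, and Lemma~\ref{lem:rot} forces
\[
-(p+1)\delta<v_j'\le v_j<-p\delta.
\]
Both points are thus interior to the same cell. By~\eqref{eq:contr}
and~\eqref{eq:mono},
\[
v_{j-1}-v_{j-1}'=H_T(v_j)-H_{T'}(v_j')\le\mu\,(v_j-v_j')-c\,(T'-T).
\]
As $v_0=v_0'$ and $v_n-v_n'<\delta$, iteration gives~\eqref{eq:short}.

The fractions with denominator at most $n$ cut $[\eta(a),\eta(b)]$ into
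$O(n^2)$ pieces. Hence the periods in $[a,b]$ with irrational $\eta$ are
covered by $O(n^2)$ intervals of length $O(\mu^n)$, for every $n$, and they
form a set of dimension zero. The other points where $\eta$ is not locally
constant are endpoints of its rational level sets, so they are countable. The
whole set is closed, and continuity of $\eta$ excludes isolated points.
\end{proof}

\begin{remark}
In~\cite{GK15} the firing-number is defined through periodic orbits. These
exist on each step, except possibly at its right endpoint. Indeed, let $T<T'$
lie in the step of $p/q$ and put $\Phi=H_T^q-p\delta$. By~\eqref{eq:mono} and
Lemma~\ref{lem:rot}, $\inf(\Phi-\id)\le-m'(T)(T'-T)<0$. So some orbit of
$\Phi$ decreases. It is bounded by Lemma~\ref{lem:rot}, and its limit is fixed
by right-continuity. This gives a $qT$-periodic solution with $p$ spikes.
\end{remark}

\begin{proposition}\label{prop:limits}
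One has $|r(T)-d/\delta|\le1/T$. If $Q\ge Q_c$, then $r(T)\to1/\hd$ as
$T\to0$, and, with $w_T=\Delta_T/T$,
\begin{equation}\label{eq:riemann}
\frac1{r(T)}\le T+\int_0^\delta\frac{\dd u}{w_T(u)}.
\end{equation}
\end{proposition}
\begin{proof}
The first claim follows from~\eqref{eq:eta}, since $|\Delta_T-dT|\le\delta$.

Let $Q\ge Q_c$. Then $0<w_T<1$, so orbits advance by less than $T$ at each
iteration. Let $v_1<\dots<v_n$ be the points of an orbit in a cell that it
crosses completely, translated to $[0,\delta)$. The mean of $nT$ over
successive cells is $T/\eta=1/r$. If $n\ge1$, which is always so for
$T<\delta$, then
\[
(n-1)T=\sum_{j<n}\frac{v_{j+1}-v_j}{w_T(v_j)}.
\]
This is a lower Riemann sum of the increasing function $1/w_T$, which
proves~\eqref{eq:riemann}. Its mesh is less than $T$, and $v_1<T$ and
$v_n>\delta-T$. Moreover $w_T\to w$ uniformly as $T\to0$,
by~\eqref{eq:Delta}. If $Q>Q_c$, the sums therefore converge, uniformly over
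the cells, to $\int_0^\delta\dd u/w=\hd$. If $Q=Q_c$, their lower limit is at
least $\int_0^{\delta-\varepsilon}\dd u/w$ for each $\varepsilon>0$. It is
then infinite, because $w$ is $C^1$ and $w(\delta)=0$.
\end{proof}

\subsection{Extrema of the firing-rate}\label{sec:opt}
Define $T_1<T_2$ by $M(T_1)=\delta$ and $m(T_2)=\delta$, that is,
\begin{equation}\label{eq:T12}
u_1:=G_{T_1}(0)=\delta-dT_1,\qquad u_2:=G_{T_2}(\delta)=2\delta-dT_2.
\end{equation}
Note that $u_1<\bar u<u_2$. By~\eqref{eq:eta}, $\eta<1$ for $T<T_1$ and
$\eta>1$ for $T>T_2$. For $T_1<T<T_2$ the function $\Delta_T$ takes the value
$\delta$ in $(0,\delta)$, so $\eta=1$. Thus $[T_1,T_2]$ is the step named in
Theorem~\ref{thm}.

\begin{proposition}\label{prop:max}
For all $T>0$, $r(T)\le1/T_1=r(T_1)$.
\end{proposition}
\begin{proof}
Put $\beta=w(u_1)-d>0$. Let $\psi$ be $\delta$-periodic, equal to
$\beta/(w-d)$ on $[0,u_1)$ and to $1$ on $[u_1,\delta)$. As $w$ decreases,
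\[
\psi\,(w-d)\le\beta\qquad\text{and}\qquad\psi\le1.
\]
Hence a primitive of $\psi$, evaluated at the phase, gains at most $\beta T$
in a pause and at most $dT$ in a pulse. By~\eqref{eq:mean},
\[
\eta(T)\int_0^\delta\psi\le(\beta+d)\,T.
\]
But $\int_0^{u_1}\dd u/(w-d)=T_1$ and $\delta-u_1=dT_1$, so
$\int_0^\delta\psi=(\beta+d)\,T_1$.
\end{proof}

\begin{remark}
The same argument locates the maximum in the frequency windows of
\cite[\S3.3]{GK15}. For $n\ge1$, the step where $\eta=n$ is $[a_n,b_n]$, with
$M(a_n)=m(b_n)=n\delta$. Build $\beta$ and $\psi$ from $G_{a_{n+1}}(0)$ in
place of $u_1$, and let $P=\int_0^\delta\psi<\delta$. For $T\ge b_n$ we have
$dT>n\delta$, so a pulse contributes at most $nP+dT-n\delta$. Therefore
$P\,r(T)\le\beta+d-n(\delta-P)/T$, with equality at $a_{n+1}$. This bound
increases with $T$, and $r$ decreases on $[a_{n+1},b_{n+1}]$. So the maximum
of $r$ on $[b_n,b_{n+1}]$ is attained at $a_{n+1}$.
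\end{remark}

Only the minimum remains. The following counterpart of
Proposition~\ref{prop:max} applies when no pause undoes more than half of a
pulse.

\begin{lemma}\label{lem:half}
If $m(T)\ge dT/2$, then $r(T)\ge1/T_2$.
\end{lemma}
\begin{proof}
Put $\beta=d-w(u_2)$. Then $0<\beta<d$, since $u_2>\bar u$ and
$w(u_2)=m'(T_2)>0$. Let $\psi$ be $\delta$-periodic, equal to $0$ on $[0,u_2)$
and to $1-\beta/(d-w)$ on $[u_2,\delta)$. Then $\psi\ge0$ and
$(1-\psi)(d-w)\le\beta$.

Take an orbit $(v_j)$. The pause starting at $v_j$ ends at $y_j=v_{j+1}-dT$,
and $y_j\ge v_{j-1}+2m(T)-dT\ge v_{j-1}$. Integrating along this pause, we get
\[
v_j-v_{j+1}+dT=v_j-y_j\le\beta T+\int_{y_j}^{v_j}\psi
\le\beta T+\int_{v_{j-1}}^{v_j}\psi.
\]
Averaging over $j$, and using~\eqref{eq:mean} and~\eqref{eq:T12}, we conclude
that
\[
(d-\beta)T\le\eta\Big(\delta+\int_0^\delta\psi\Big)
=\eta\,(2\delta-u_2-\beta T_2)=\eta\,(d-\beta)T_2.\qedhere
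\]
\end{proof}

\begin{proposition}\label{prop:min}
Extended by $r(0)=1/\hd$, the firing-rate attains its global minimum in
$[0,T_2]$. Formula~\eqref{eq:min} holds if $Q\le Q_c$, if $Q\ge(2-d)Q_c$, or
if $T_1$ exceeds a constant $\gamma$ depending only on $f$ and $\theta$.
\end{proposition}
\begin{proof}
The extension is continuous by Propositions~\ref{prop:onset}--\ref{prop:limits}.
By convexity, $\sigma:=m(T)/T=\min w_T$ increases with $T$, starting from
$w(\delta)$. At $T_2$ it exceeds $d/2$, as $dT_2<2\delta$. So
Lemma~\ref{lem:half} applies to all $T\ge T_2$, which gives the first claim.
It applies to all $T$ if $w(\delta)\ge d/2$, that is, if $Q\ge(2-d)Q_c$. If
$Q\le Q_c$, both sides of~\eqref{eq:min} are zero.

Suppose now that no $\gamma$ exists. Then there is a sequence of triples
$(A,d,T)$ with
\[
Q>Q_c,\qquad T_1\to\infty,\qquad 1/r(T)>\max\{T_2,\hd\}.
\]
All limits below are taken along it. By Lemma~\ref{lem:half},
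$0<w(\delta)\le\sigma<d/2$. From $dT_1<\delta\le\theta/(A-Q_c)$ and
$d(A-Q_c)>(1-d)Q_c$ we get $d\to1$. Let $\lambda$ and $\Lambda$ be the minimum
and maximum of $|f'|$, and put $z=1-w\in(0,1)$. By~\eqref{eq:w},
\begin{equation}\label{eq:z}
\lambda z\le z'\le\Lambda z,\qquad
\frac{\mathrm{d}w}{\mathrm{d}\tau}=|f'|\,(1-w)(d-w)\quad\text{along }G_\tau.
\end{equation}

\emph{The inequality $1/r>T_2$ forces $\sigma\to0$ and $T\to0$.} The function
$g(\tau)=d-w(G_\tau(\delta))\in(0,1)$ satisfies $g'\le-\lambda g^2$, so
$g(\tau)\le1/(1+\lambda\tau)$. Taking the mean over $[0,T]$ gives
\begin{equation}\label{eq:log}
\frac d2<d-\sigma\le\frac{\log(1+\lambda T)}{\lambda T},
\end{equation}
so $T$ is bounded. Next, $z(u_2)=1-d+g(T_2)\to0$, whereas $z(\delta)>1/2$. As
$z'\le\Lambda z$, this implies $dT_2-\delta=\delta-u_2\to\infty$. On the other
hand $w_T\ge\min\{w,d\}$, so $d-w_T\le z$ and $d/w_T\le1+z/\sigma$. Since
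$\int_0^\delta z\le1/\lambda$ by~\eqref{eq:z}, inequality~\eqref{eq:riemann}
yields
\[
dT_2-\delta<\frac dr-\delta\le T+\frac1{\lambda\sigma}.
\]
Hence $\sigma\to0$, and then $T\to0$ by~\eqref{eq:log}.

\emph{This is incompatible with $1/r>\hd$.} By~\eqref{eq:riemann}, that
inequality gives
\begin{equation}\label{eq:J}
\int_0^\delta\frac{w_T-w}{T\,w\,w_T}\dd u<1.
\end{equation}
By~\eqref{eq:z}, $|\mathrm{d}w/\mathrm{d}\tau|\le\Lambda$, so
$|w_T-w|\le\Lambda T$. The interval $[0,\bar u]$ has length at most
$\theta/Q_c$ and there $w,w_T\ge d$, so its contribution to~\eqref{eq:J} is
bounded. On $[\bar u,\delta]$ the integrand is non-negative. On
$[\delta-\sigma,\delta]$ we have $w,w_T\le(1+\Lambda)\sigma$, because both
functions are $\Lambda$-Lipschitz. Along the flow from this interval, $w$
stays below $(1+\Lambda)\sigma+\Lambda T\to0$ up to time $T$. So eventually
$\mathrm{d}w/\mathrm{d}\tau\ge\lambda/2$ there, and $w_T-w\ge\lambda T/4$.
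This interval thus contributes at least
$\lambda/(4(1+\Lambda)^2\sigma)\to\infty$, contradicting~\eqref{eq:J}.
\end{proof}

This completes the proof of Theorem~\ref{thm}.

\section{Examples}\label{sec:ex}
\subsection{The linear model}
Let $f(x)=ax+b$, with $a<0$ and $0<-b/a<\theta$. At the optimal period, one
pause followed by one pulse carries $x$ from $0$ to $\theta$. Thus $T_1$ is
the unique solution of
\[
b\,(1-e^{aT})+A\,(1-e^{adT})=-a\theta.
\]
The computations in~\cite[\S4]{GK15} use $a=-0.5$, $b=0.2$ and $\theta=1$, so
that $Q_c=0.3$. Their doses are $Q=0.257<Q_c$ and $Q=0.666>2Q_c$. At fixed
amplitude, the minimal firing-rate is therefore $0$ for the first and $1/T_2$
for the second, whatever the size of $T_1$.

\subsection{A model with a lower minimum}\label{sec:counter}
Let $d=1/20$ and $\delta=18$. For small $\varepsilon>0$, choose a smooth $w$
on $[0,18]$, with $w'<0$ and $w(8)=d$, that lies within $\varepsilon$ of
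\[
\tfrac12\ \text{ on }[0,4-\varepsilon],\qquad
\tfrac1{20}\ \text{ on }[4,8],\qquad
\tfrac1{50}\ \text{ on }[8+\varepsilon,18].
\]
This $w$ comes from a system satisfying H.1--H.2 and $Q>Q_c$, namely
\[
A=1,\qquad x(u)=\int_0^u\frac{1-d}{1-w},\qquad
f(x(u))=\frac{1-d}{1-w(u)}-1,\qquad\theta=x(18).
\]
We have $\hd=\int_0^{18}\dd u/w=588+O(\varepsilon)$. Since $u_2>\bar u=8$,
equation~\eqref{eq:T12} gives $T_2<560$.

Take $T=198$, so that a pulse adds $9.9$ to the phase. Up to errors
$O(\varepsilon)$, a pause fixes the points of $[4,8]$ and sends $v\in[8,18)$
to $\max\{8,v-5.94\}$. Up to such errors, $H_T$ therefore maps
\[
4\longmapsto13.9\longmapsto17.9\longmapsto21.86<4+\delta.
\]
For small $\varepsilon$, Lemma~\ref{lem:rot} gives $\eta\le1/3$. Hence
$1/r(198)\ge594>\max\{\hd,T_2\}$, and~\eqref{eq:min} fails. Multiplying $f$
and $A$ by a small constant only rescales time, and makes $T_1$ as large as we
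wish. So $\gamma$ has to depend on the model.

\section{Conclusions}
Under H.1--H.2, and at fixed amplitude and duty cycle, the frequency response
is determined by the decreasing function $w$ through~\eqref{eq:Delta}. The
possible expansion of the stroboscopic map, which leads to the exceptional
periods in~\cite{GK15}, disappears in the phase variable. The staircase thus
extends over all periods, and the maximal firing-rate is always $1/T_1$. The
minimum is given by~\eqref{eq:min} under the conditions of
Theorem~\ref{thm}, but it can be smaller when $Q_c<Q<(2-d)Q_c$.

\begin{thebibliography}{GAK17}
\bibitem[Boy85]{Boy85} C.~Boyd. On the structure of the family of Cherry
fields on the torus. \emph{Ergodic Theory Dynam. Systems} 5 (1985).
\bibitem[Bre03]{Bre03} R.~Brette. Rotation numbers of discontinuous
orientation-preserving circle maps. \emph{Set-Valued Anal.} 11 (2003).
\bibitem[Bre04]{Bre04} R.~Brette. Dynamics of one-dimensional spiking neuron
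models. \emph{J. Math. Biol.} 48 (2004).
\bibitem[Cou26]{Cou26} R.~Coutinho. Dynamics of monotone circle maps.
arXiv:2612.47523.
\bibitem[DL12]{DL12} I.~S.~Dasanayake and J.-S.~Li. Design of charge-balanced
time-optimal stimuli for spiking neuron oscillators. arXiv:1211.4549.
\bibitem[GAK17]{GAK17} A.~Granados, Ll.~Alsed\`a and M.~Krupa. The period
adding and incrementing bifurcations: from rotation theory to applications.
\emph{SIAM Rev.} 59 (2017). arXiv:1407.1895.
\bibitem[GK15]{GK15} A.~Granados and M.~Krupa. Firing-rate, symbolic dynamics
and frequency dependence in periodically driven spiking models: a
piecewise-smooth approach. \emph{Nonlinearity} 28 (2015). Numbering as in
arXiv:1310.1216.
\bibitem[GKC14]{GKC14} A.~Granados, M.~Krupa and F.~Cl\'ement. Border
collision bifurcations of stroboscopic maps in periodically driven spiking
models. \emph{SIAM J. Appl. Dyn. Syst.} 13 (2014). arXiv:1310.1054.
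\bibitem[J\"O17]{JO17} S.~Janson and A.~\"Oberg. A piecewise contractive
dynamical system and election methods. arXiv:1709.06398.
\bibitem[Kee80]{Kee80} J.~P.~Keener. Chaotic behavior in piecewise continuous
difference equations. \emph{Trans. Amer. Math. Soc.} 261 (1980).
\bibitem[KH95]{KH95} A.~Katok and B.~Hasselblatt. \emph{Introduction to the
Modern Theory of Dynamical Systems}. Cambridge University Press, 1995.
\bibitem[KHR81]{KHR81} J.~P.~Keener, F.~C.~Hoppensteadt and J.~Rinzel.
Integrate-and-fire models of nerve membrane response to oscillatory input.
\emph{SIAM J. Appl. Math.} 41 (1981).
\bibitem[LN18]{LN18} M.~Laurent and A.~Nogueira. Rotation number of contracted
rotations. \emph{J. Mod. Dyn.} 12 (2018). arXiv:1704.05130.
\bibitem[MS90]{MS90} R.~E.~Mirollo and S.~H.~Strogatz. Synchronization of
pulse-coupled biological oscillators. \emph{SIAM J. Appl. Math.} 50 (1990).
\bibitem[RT86]{RT86} F.~Rhodes and C.~L.~Thompson. Rotation numbers for
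monotone functions on the circle. \emph{J. London Math. Soc.} (2) 34 (1986).
\bibitem[Vee89]{Vee89} J.~J.~P.~Veerman. Irrational rotation numbers.
\emph{Nonlinearity} 2 (1989).
\end{thebibliography}

\end{document}
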